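# Approximating peak load and energy via higher-order strong negative correlation

Claude

*Autonomous unpublished manuscript*

**Abstract** Strong negative correlation, due to Bansal, Srinivasan, and Svensson (*SIAM J. Computing*, 2021), lets dependent rounding outperform independent rounding on pairs of jobs within disjoint groups. We develop a higher-order counterpart for groups that overlap in time. In our model, each of $n$ jobs has at most one fixed time interval, with a demand, on each of several unrelated machines. Given a fractional assignment with demands and loads at most 1, our rounding exceeds load $t$ at any given machine and time with probability $\exp(-\Omega(t^2\log t))$. The order of this exponent is optimal, while independent rounding guarantees only $t\log t$.

We obtain an $O(\sqrt{\log n/\log\log n})$-approximation for peak load, improving on $O(\log n/\log\log n)$. For energy with power function $x^\alpha$ we obtain the ratio $2^{O(\alpha)}\sqrt{A_\alpha}$, which for large $\alpha$ improves on the known Bell-number ratio $A_\alpha$. Unless NP has randomized subexponential-time algorithms, these ratios are optimal up to factors $(\log\log n)^{O(1)}$ and $(\log\alpha)^{O(\alpha)}$ respectively.

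**Keywords** Scheduling · Energy · Approximation Algorithms · Dependent Rounding · Hardness of Approximation

**Mathematics Subject Classification (2020)** 68Q17 · 68W20 · 68W25 · 90B35

## 1 Introduction

We study interval scheduling on unrelated machines. The input is a simple bipartite graph $G=(U\cup V,E)$, where $U$ is a set of machines and $V$ is a set of $n$ jobs. An edge $e=\{u,v\}$ carries an interval $I_e=[a_e,b_e)$ and a demand $d_e>0$. If $v$ is assigned to $u$, it uses $d_e$ units of that machine's capacity throughout $I_e$. For example, a cloud job may be offered a different reservation by each data center.

Write $\delta(w)$ for the set of edges at a vertex $w$. The *load* of a vector $z\in[0,1]^E$ on machine $u$ at time $\tau$ is
$$L_z(u,\tau)=\sum_{e\in\delta(u):\ \tau\in I_e}d_ez_e .$$
An *assignment* $E^*\subseteq E$ contains exactly one edge of each job, and $X$ denotes its indicator vector. We wish to minimize either the *peak load* $\max_{u,\tau}L_X(u,\tau)$ or, for a given $\alpha\ge1$, the *energy* $\sum_u\int L_X(u,\tau)^\alpha\,d\tau$. Approximation ratios of randomized algorithms refer to the expected objective value.

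With unit demands, deciding whether peak load 1 is attainable is the problem of interval selection with machine-dependent intervals, which is NP-complete (Böhmová et al., 2013). If the intervals do not depend on the machine, we have offline assignment of temporary tasks. For that case Armon et al. (2003) gave an approximation scheme for a fixed number of machines, and ruled out ratios below 2 in general. Chuzhoy and Naor (2006) proved $\Omega(\log\log n)$-hardness for discrete machine minimization, where a job may have many intervals on the same time axis.

To our knowledge, the best ratios for both of our objectives come from independent rounding. For peak load the ratio is $O(\log n/\log\log n)$ (Raghavan and Thompson, 1987). For energy, the framework of Makarychev and Sviridenko (2018) gives a ratio arbitrarily close to the fractional Bell number $A_\alpha=(\Theta(\alpha/\log(2\alpha)))^\alpha$, the $\alpha$th moment of a Poisson variable of mean 1. The same number appears in the speed-scaling algorithms of Bampis et al. (2018).

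We show that the right answers are essentially the square roots of these ratios.

| Objective | Independent rounding | Our ratio (Theorem 3) | Hardness (Theorem 4) |
|---|---|---|---|
| Peak load | $O\left(\frac{\log n}{\log\log n}\right)$ | $O\left(\sqrt{\frac{\log n}{\log\log n}}\right)$ | $\Omega\left(\frac{\sqrt{\log n}}{(\log\log n)^2}\right)$ |
| Energy, $\alpha\ge2$ ($\alpha$th root of the ratio) | $O\left(\frac{\alpha}{\log\alpha}\right)$ | $O\left(\sqrt{\frac{\alpha}{\log\alpha}}\right)$ | $\Omega\left(\frac{\sqrt\alpha}{\log^2\alpha}\right)$ |

The last column assumes that NP has no randomized subexponential-time algorithms. Our energy ratio is better than $A_\alpha$ only for large $\alpha$.

### 1.1 Dependent rounding with overlapping groups

Independent rounding was also the barrier for weighted completion time. Bansal et al. (2021) overcame it by forming disjoint groups of fractional mass at most 1 on each machine. Their rounding preserves marginals and creates no positive correlation between two edges of a machine. It selects two edges $e,e'$ of one group with probability at most $(1-\zeta)y_ey_{e'}$, where $\zeta=1/108$. Baveja et al. (2024) raised $\zeta$ to $1/27$, and Harris (2026) raised it above $0.202$. Other pairwise guarantees were given by Im and Shadloo (2020), Harris (2025), and Harris et al. (2026).

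Baveja et al. (2024) ask for further uses of strong negative correlation and related notions, and for algorithms for energy-efficient scheduling in the cloud. Our problems present two obstacles. First, the natural groups are the sets of edges active on a machine at a given time, and these overlap. Second, the objectives depend on the upper tail of the load, which pairwise bounds do not control well enough. We therefore aim for the following properties, which Theorem 1 makes precise.

**Property 1.1 [Assignment]:** Every job receives exactly one edge.

**Property 1.2 [Approximate Negative Correlation]:** Every set $F\subseteq E$ is selected with probability at most $\prod_{e\in F}(1+\varepsilon)y_e$.

**Property 1.3 [Higher-Order Strong Negative Correlation]:** For fixed $\varepsilon$, each group exceeds load $t$ with probability $\exp(-\Omega(t^2\log t))$.

The slack in Property 1.2 is necessary. With $\varepsilon=0$, summing over all assignments $F$ shows that the rounding must be independent. Our properties concern tails, and give no new bound on the pairwise constant $\zeta$.

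## 2 Algorithm

We state the rounding theorem, describe the algorithm, and record three observations that hold on every execution.

**Theorem 1** *Let $0<\varepsilon\le1$, and suppose that all demands are at most 1. Let $y\in[0,1]^E$ satisfy $y(\delta(v))=1$ for all $v\in V$, and $L_y(u,\tau)\le1$ for all $u$ and $\tau$. Put*
$$\eta(s)=\left(\frac{11}{\varepsilon s}\right)^{\varepsilon s^2/2}.$$
*A randomized polynomial-time algorithm outputs a set $E^*\subseteq E$ with the following properties.*

*(a) $E^*$ is an assignment.*

*(b) For every $F\subseteq E$, we have $\Pr[F\subseteq E^*]\le\prod_{e\in F}(1+\varepsilon)y_e$.*

*(c) For every integer $s\ge1$, there is a subset $E_s^*\subseteq E^*$ whose load is always at most $3s$ at every machine and time, and*
$$\Pr[e\in E^*\setminus E^*_s]\le2\,\eta(s)\,y_e\qquad\text{for every }e\in E.$$

**Remark.** Markov's inequality, applied to the load of $E^*\setminus E_s^*$, gives Property 1.3 in the form
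$$\Pr[L_X(u,\tau)\ge3s+1]\le2\,\eta(s)\,L_y(u,\tau).\tag{1}$$

**Notation.** Let $\lambda=1+\varepsilon$. An edge $e$ is *active* at time $\tau$ if $\tau\in I_e$.

**Phase 1 (Initialization).** Delete the edges with $y_e=0$, and sort the others by nondecreasing start time $a_e$. Give each job $v$ a *budget* $r_v=1$.

**Phase 2 (Rounds of offers).** Perform rounds $s=1,2,\ldots$ until all jobs are assigned. Each round scans the edges in sorted order. It skips an edge $e=\{u,v\}$ if $v$ is already assigned or $e$ has been offered before. Otherwise it *offers* $e$ if at least one of two tests succeeds.

1. *Mass test:* $y_e\ge1/s$.
2. *Load test:* the edges at $u$ that were accepted earlier **in this round** and are active at time $a_e$ have total demand at most 1.

An offered edge is *accepted* with probability $\min\{1,\lambda y_e/r_v\}$, using fresh randomness. In that case it joins $E^*$ and $v$ is assigned. Otherwise it is *rejected*, and $r_v$ decreases by $\lambda y_e$. An edge that fails both tests remains available for later rounds.

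Let $E_s^*$ be the set of edges accepted in the first $s$ rounds.

**Observation 2.1.** While $v$ is unassigned, its unoffered edges have total $y$-value greater than $\varepsilon/2$. The algorithm ends within $n$ rounds.

*Proof* A rejection is possible only if $\lambda y_e<r_v$, so the budget of an unassigned job stays positive. Its offered edges thus have $y$-value less than $1/\lambda$, and $1-1/\lambda\ge\varepsilon/2$. In a round with no acceptance, every load test would succeed. All remaining edges of an unassigned job would then be offered, contradicting the first statement. □

**Observation 2.2.** The load of $E_s^*$ is at most $3s$ everywhere.

*Proof* Fix $u$ and $\tau$. The edges with $y_e\ge1/s$ contribute at most $sL_y(u,\tau)\le s$. Every other edge of $E_s^*$ passed the load test. Consider those of them at $u$ that are active at $\tau$ and were accepted in one particular round, and let $e$ be the last. The others start no later than $a_e$ and are active at $\tau\ge a_e$, so they are active at $a_e$. Hence this round contributes at most $1+d_e\le2$. □

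Write $u_f$ for the machine of an edge $f$. For a job $v$ and an integer $s\ge1$, define
$$Z_{v,s}=\sum_{f\in\delta(v):\ y_f<1/s}s\,y_f\sum_{g\in\delta(u_f)\setminus\{f\}:\ a_f\in I_g}d_gX_g .$$

**Observation 2.3.** If $v$ is unassigned after round $s$, then $Z_{v,s}\ge\varepsilon s^2/2$.

*Proof* An edge $f\in\delta(v)$ that is still unoffered has $y_f<1/s$ and has failed the load test $s$ times. Its inner sum is therefore greater than $s$. Now apply Observation 2.1. □

### 2.1 Main differences from earlier schemes

The schemes of Bansal et al. (2021) and Baveja et al. (2024) exchange fractional mass between two edges of a group. Ours changes only the order in which a job sees its edges. The slack $\varepsilon$ allows it never to use the most congested ones.

Steering jobs away from loaded machines is familiar from balanced allocations (Azar et al., 1999) and online rounding (Lattanzi et al., 2020; Li and Xian, 2021). In those settings a job sees all of its options at once. Here its options occur at different times, and the budgets let it decide on them one by one.

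The exponent $s^2$ comes from the mass test. A job survives $s$ rounds only if $\Omega(\varepsilon s)$ different machines each carry load $s$. With unit demands, this requires $\Omega(\varepsilon s^2)$ other jobs to be badly placed.

## 3 Analysis

Observation 2.1 gives the running time and part (a) of Theorem 1. The rest follows from one invariant. At any moment, define for $e=\{u,v\}$
$$M_e=\begin{cases}1&\text{if $e$ has been accepted,}\\ \lambda y_e/r_v&\text{if $v$ is unassigned and $e$ has not been offered,}\\ 0&\text{otherwise.}\end{cases}$$

**Invariant 1.** For every $F\subseteq E$ with at most one edge per job, and every history $\mathcal H$ of the algorithm, $\Pr[F\subseteq E^*\mid\mathcal H]\le\prod_{e\in F}M_e$.

We first deduce the theorem. The empty history gives part (b), since a set containing two edges of one job has probability zero.

For part (c), fix $e\in\delta(v)$. If $\varepsilon s\le11$, then $\eta(s)\ge1$ and the probability bound follows from (b). Otherwise let $z=\varepsilon s/4>1$ and $\theta=\varepsilon s^2/2=2sz$.

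Write $Z_{v,s}=\sum_gc_gX_g$. The edges of $v$ go to *distinct machines*, so each $g$ occurs at most once in the double sum. Hence $0\le c_g\le1$. Also $c_e=0$, and $L_y\le1$ gives $\sum_gc_gy_g\le s$. We expand the product below, apply (b) to each term, and use $z^{c}-1\le c(z-1)$ for $c\in[0,1]$:
$$\mathbb E\left[X_ez^{Z_{v,s}}\right]=\mathbb E\Big[X_e\prod_{g\ne e}\big(1+(z^{c_g}-1)X_g\big)\Big]\le2y_e\prod_{g\ne e}\big(1+2(z-1)c_gy_g\big)\le2y_e\exp(\theta).$$
By Observation 2.3 and Markov's inequality,
$$\Pr[e\in E^*\setminus E_s^*]\le\Pr[X_e=1,\ Z_{v,s}\ge\theta]\le2y_e\exp(\theta)z^{-\theta}\le2\eta(s)y_e ,$$
because $4\exp(1)<11$. Together with Observation 2.2, this proves (c). Deriving tail bounds from product bounds in this way goes back to Panconesi and Srinivasan (1997).

### 3.1 Induction

We prove Invariant 1 by backward induction over the offers, of which there are at most $|E|$.

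**Base case.** At termination every job is assigned, so $M_e=X_e$ for all $e$.

**Inductive step.** Suppose that the next offer is $f\in\delta(v)$. It can change only the factor $M_e$ with $e\in F\cap\delta(v)$, if there is one. It suffices to show that the expectation of this factor does not increase. A zero factor stays zero, so let $M_e=\lambda y_e/r_v$.

*Case 1: $f=e$.* The new expectation is $\min\{1,\lambda y_e/r_v\}\le M_e$.

*Case 2: $f\ne e$.* If $\lambda y_f\ge r_v$, the new value is zero. Otherwise its expectation is
$$\frac{r_v-\lambda y_f}{r_v}\cdot\frac{\lambda y_e}{r_v-\lambda y_f}=M_e .$$
This completes the proof of Theorem 1. □

### 3.2 The exponent is optimal

The following bound applies to every rounding, whatever its marginals or running time.

**Theorem 2** *For each integer $k\ge2$ there is a unit-demand instance with fewer than $k^{k^2}$ jobs, and a vector $y$ as in Theorem 1, for which every assignment has peak load at least $k/2$. For every random assignment of this instance, some fixed machine and time have load at least $k/2$ with probability at least $k^{-k^2}/(2k)$.*

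*Proof* Take $2k$ machines and a complete $k$-ary tree of depth $k^2$. Divide its levels of arcs into $k$ epochs of $k$ consecutive levels. The root has the interval $[0,1)$, and the children of a node split its interval equally.

Label the $k$ arcs leaving a node with $k$ distinct machines that have not yet appeared on the path to that node in the current epoch. Each internal node is a job. For each outgoing arc, the job has an edge to the arc's machine, with the child's interval and $y$-value $1/k$.

The edges active at any time correspond to one root-to-leaf path. A machine occurs on this path at most once per epoch, so $L_y\le1$.

Given an assignment, start at the root and follow the chosen arcs. Throughout the interval of the leaf reached, $k^2$ chosen edges are active on $2k$ machines, so one machine has load at least $k/2$. The last claim follows because there are $2k\cdot k^{k^2}$ machine–leaf pairs. □

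## 4 Peak load and energy

**Theorem 3** *For interval scheduling on unrelated machines, there are randomized algorithms with approximation ratio*

*(a) $O(\sqrt{\log n/\log\log n})$ for peak load, in polynomial time;*

*(b) $\big(C\sqrt{\alpha/\log(2\alpha)}\big)^\alpha$ for energy, in time polynomial in $\alpha$ and the input size, where $C$ is an absolute constant.*

We use Theorem 1 with $\varepsilon=1$. Then $\eta(s)\le s^{-s^2/4}$ for $s\ge121$.

*Proof of (a)* We prune large demands as in Lenstra et al. (1990). For each demand value $d$, discard the edges of larger demand, and find by linear programming the least peak load $T_d$ of a fractional assignment. Only the loads at start times need to be constrained. Then $T=\min_d\max\{d,T_d\}$ is at most OPT.

Divide the demands by $T$ and round the corresponding solution. By Theorem 1(c), $\Pr[E^*\ne E^*_s]\le2n\eta(s)$. This is at most $1/n$ for some $s=O(\sqrt{\log n/\log\log n})$. The peak load never exceeds $nT$, so its expectation is at most $(3s+1)T$. □

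*Proof of (b)* Over fractional assignments, minimize the convex function
$$\mathrm{CP}(y)=\sum_u\int L_y(u,\tau)^\alpha\,d\tau+\sum_ey_ed_e^\alpha|I_e| .$$
For an integral assignment the second term is at most the first. So solving the program to within a factor 2, by the ellipsoid method, gives $y$ with $\mathrm{CP}(y)\le4\,\mathrm{OPT}$.

**Forming classes.** For $e\in\delta(u)$, let $h_e$ be the least number of the form $2^j$, $j\in\mathbb Z$, with
$$h_e\ge\max\Big\{d_e,\ \min_{\tau\in I_e}L_y(u,\tau)\Big\}.$$
Class $(u,h)$ consists of the edges at $u$ with $h_e=h$. Similar bottleneck classes are used for unsplittable flow on a path (Chakrabarti et al., 2007).

We claim that class $(u,h)$ has fractional load at most $2h$ at every time $\tau$. Cut the time axis at all interval endpoints, and call a piece *low* if $L_y(u,\cdot)\le h$ on it. Every interval of the class contains a low piece. If it also contains $\tau$, then it contains the nearest low piece at or before $\tau$, or the nearest one at or after $\tau$. Each of these pieces has load at most $h$, which proves the claim.

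Treat each class $(u,h)$ as a separate machine, divide its demands by $2h$, and apply Theorem 1.

**One class.** Fix $u$ and $\tau$. Let $m_h$ and $N_h$ be the scaled fractional and rounded loads of class $(u,h)$ at $\tau$. Let $\sigma$ be the least integer with $\sigma\ge121$ and $\sigma^2\ln\sigma\ge16\alpha$, so that $\sigma=O(\sqrt{\alpha/\log(2\alpha)})$. Put $W_h=N_h/(4\sigma)$.

Theorem 1(b) gives $\mathbb E[W_h]\le m_h/242$. For integers $j\ge1$, inequality (1) with $s=j\sigma$ gives $\Pr[W_h\ge j]\le2m_h\exp(-4\alpha j^2)$. Therefore
$$\mathbb E[W_h+W_h^{2\alpha}]\le2\,\mathbb E[W_h]+2m_h\sum_{j\ge1}(j+1)^{2\alpha}\exp(-4\alpha j^2)\le m_h.\tag{2}$$

**Combining the classes.** Define $\Phi\ge0$ by $\Phi^\alpha=\sum_hh^\alpha(W_h+W_h^{2\alpha})$. We claim that $\sum_hhW_h\le5\Phi$, and we may assume $\Phi>0$.

- For $h\ge\Phi$ we have $hW_h\le h^\alpha W_h/\Phi^{\alpha-1}$. These terms sum to at most $\Phi$.
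- For $h<\Phi$ we have $h^\alpha W_h^{2\alpha}\le\Phi^\alpha$, so $hW_h\le\sqrt{h\Phi}$. These bounds form a geometric series with sum at most $4\Phi$.

Thus $L_X(u,\tau)=8\sigma\sum_hhW_h\le40\sigma\Phi$. By (2),
$$\mathbb E[L_X(u,\tau)^\alpha]\le(40\sigma)^\alpha\sum_hh^\alpha m_h .$$
Integrating the last sum over $\tau$ and adding over $u$ gives
$$\frac12\sum_ey_ed_eh_e^{\alpha-1}|I_e|\le2^{\alpha-2}\sum_ey_ed_e\int_{I_e}\big(d_e^{\alpha-1}+L_y(u_e,\tau)^{\alpha-1}\big)\,d\tau=2^{\alpha-2}\,\mathrm{CP}(y).$$
The expected energy is therefore at most $(80\sigma)^\alpha\,\mathrm{OPT}$. □

**Remark.** Both analyses are tight for their relaxations, up to the choice of the absolute constants. For peak load this is Theorem 2. The same instance has $\mathrm{CP}(y)\le2k$ and optimal energy at least $k^{-k^2}(k/2)^\alpha$. For energy it suffices to take the largest $k$ with $k^2\ln k\le\alpha$.

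## 5 Hardness

We now turn the gap of Theorem 2 into computational hardness. Notation introduced in this section is local to it, and $\log$ has base 2.

**Theorem 4** *Assume that $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{N^\delta})$. There is a constant $c>0$ such that, even with unit demands, no randomized polynomial-time algorithm approximates*

*(a) the peak load within $c\sqrt{\log n}/(\log\log n)^2$ for all large $n$; or*

*(b) the energy within $(c\sqrt\alpha/\log^2\alpha)^\alpha$, for any fixed $\alpha\ge2$.*

We use two published results.

**Fact A** (Arora and Safra, 1998; Arora et al., 1998). For some $\gamma>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from *$\gamma$-far* ones, in which every truth assignment falsifies at least a $\gamma$ fraction of the clauses.

**Fact B** (Harsha et al., 2024, Theorem 1.5). There is a constant $\rho\in(0,1]$ with the following property. Let $\mathbb F$ be a finite field, let $f:\mathbb F^\mu\to\mathbb F$, and let $\epsilon>\epsilon_0>(D/|\mathbb F|)^\rho$. Suppose that each line is given a univariate polynomial of degree at most $D$, and that at a random point of a random line this polynomial equals $f$ with probability at least $\epsilon$. Then some polynomial of total degree at most $D$ agrees with $f$ on at least an $\epsilon-\epsilon_0$ fraction of $\mathbb F^\mu$.

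Several ideas in the reduction are borrowed. Nesting copies of an instance inside job intervals is due to Chuzhoy and Naor (2006). The local test of Section 5.1 is the standard combination of curves and low-degree testing; see Raz and Safra (1997). The use of constant degree in a subexponential reduction follows Khot (2006). Our additional difficulty is that a job has only one interval per machine, so all information must be encoded in the choice of machine.

### 5.1 A local test

Take a formula with at most $N$ variables and at most $N$ clauses, where $N\ge2$. The reduction has two parameters: an integer $D\ge1$ and a power of two $q\ge2$. We require $q\ge2\kappa$, where
$$\kappa=KD^3\log^2q$$
and $K$ is a sufficiently large absolute integer constant. In particular $q\ge\max\{32,D\}$. Set
$$\mu=D\lceil N^{1/D}\rceil,\qquad\beta=q^{-8},\qquad t=\lceil\gamma^{-1}\ln(2/\beta^2)\rceil .$$
Let $\mathbb F$ have $q^{c_0}$ elements, where the absolute integer constant $c_0$ is large enough that
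$$(D/|\mathbb F|)^\rho<\beta\qquad\text{and}\qquad3tD/|\mathbb F|\le\beta^2/4 .$$

Since $\binom\mu D\ge N$, we can represent the variables by distinct points of $\{0,1\}^\mu\subseteq\mathbb F^\mu$, each with exactly $D$ ones. A polynomial $g$ *encodes* the truth assignment in which a variable is true exactly when $g$ equals 1 at its point. Every truth assignment is encoded by a polynomial of degree at most $D$: take the sum, over the true variables, of the multilinear monomials on the supports of their points.

A *view* $\omega$ consists of a sequence of $t$ clauses and two points $x_0,x_1\in\mathbb F^\mu$. Fix distinct $\theta_1,\ldots,\theta_{3t}\in\mathbb F$. Let $\chi_\omega:\mathbb F\to\mathbb F^\mu$ be the curve of degree less than $3t$ that maps $\theta_j$ to the point of the $j$th variable occurrence in these clauses. For $r=(r',r'',r''')\in\mathbb F^3$, put
$$\Gamma_\omega(r)=\chi_\omega(r')+r''x_0+r'''x_1 .$$
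Let $R=\{r\in\mathbb F^3:r''\ne0\}$.

A trivariate polynomial $P$ is *valid* for $\omega$ if:

- its total degree is at most $3tD$, and its degree in each of $r''$ and $r'''$ is at most $D$; and
- all $t$ clauses are satisfied when the $j$th variable occurrence is read as true exactly if $P(\theta_j,0,0)=1$.

If $g$ has degree at most $D$, then $g\circ\Gamma_\omega$ is valid exactly when the assignment encoded by $g$ satisfies the $t$ clauses. A view has at most $|\mathbb F|^{(3tD+1)(D+1)^2}\le2^{\kappa-1}$ valid polynomials.

**Lemma 5.1.** *If the formula is $\gamma$-far, then every $f:\mathbb F^\mu\to\mathbb F$ satisfies*
$$\mathbb E_\omega\Big[\max_{P\text{ valid}}\ \Pr_{r\in R}[P(r)=f(\Gamma_\omega(r))]\Big]\le6\beta .$$

*Proof* Let $\mathcal G$ be the set of polynomials of degree at most $D$ that agree with $f$ on at least a $\beta$ fraction of the points. Two distinct members agree with each other on at most a $D/|\mathbb F|$ fraction. The agreement sets of $2/\beta$ members would thus have a union of density at least $2-2D/(\beta^2|\mathbb F|)>1$. Hence $|\mathcal G|<2/\beta$.

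Define $f'(x)$ to be the $(D+1)$st power of the first coordinate of $x$ wherever $f$ agrees with a member of $\mathcal G$. Let $f'=f$ elsewhere. If $P(r)=f(\Gamma_\omega(r))$, then $P(r)$ equals $f'(\Gamma_\omega(r))$, or equals $g(\Gamma_\omega(r))$ for some $g\in\mathcal G$. We bound the two contributions.

Every polynomial of degree at most $D$ agrees with $f'$ on a fraction less than $\beta+(D+1)/|\mathbb F|\le2\beta$. By Fact B, the best agreement of $f'$ with such a polynomial on a random line has mean less than $3\beta$. Fix $r'$ and $r''\ne0$. Conditioned on $x_1\ne0$, the map $r'''\mapsto\Gamma_\omega(r)$ traces a uniformly random line, along which each valid $P$ has degree at most $D$. Since $\Pr[x_1=0]\le\beta$, the contribution of $f'$ is at most $4\beta$.

With probability at least $1-(2/\beta)(1-\gamma)^t\ge1-\beta$, no $g\circ\Gamma_\omega$ with $g\in\mathcal G$ is valid. In that case, by the Schwartz–Zippel lemma, a valid $P$ agrees with each of them on at most a $6tD/|\mathbb F|\le\beta^2/2$ fraction of $R$. The contribution of $\mathcal G$ is thus at most $2\beta$. □

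### 5.2 The scheduling instance

There are $2q$ *main machines*, numbered $1,\ldots,2q$. All demands are 1.

**Keys.** Let $b=1+\log q$. A *key* is a $b$-tuple of affine maps $\mathbb F\to\mathbb F$, with constant maps allowed. Let $\Psi$ be the set of keys. For each set $S$ of $q$ main machines, fix a map $\pi_S:\mathbb F\to S$ with fibers of equal size. For a key $\psi$ and $z\in\mathbb F$, define
$$S(\psi,z)=\{\pi_S(\phi(z)):\phi\text{ is a component of }\psi\}.$$
For a uniformly random key, $S(\psi,z)$ consists of $b$ independent uniform samples from $S$. The sets belonging to two different values of $z$ are independent.

**Types and records.** A *type* is a triple $(S,x,\psi)$, where $S$ is a set of $q$ main machines, $x\in\mathbb F^\mu$ and $\psi\in\Psi$.

A *record* consists of a view $\omega$ and $q$ triples $(i_j,r_j,\psi_j)\in S_j\times R\times\Psi$. Here $S_j$ is the set of the $q$ lowest-numbered main machines other than $i_1,\ldots,i_{j-1}$, so the $i_j$ are distinct. The record *names* the type $(S_j,\Gamma_\omega(r_j),\psi_j)$ on machine $i_j$. It is *admissible* if every polynomial $P$ valid for $\omega$ satisfies
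$$\big|\{j:\ i_j\in S_j(\psi_j,P(r_j))\}\big|\le\kappa .$$
Let $B$ be the number of all records. It equals the number of views times $(q|R||\Psi|)^q$, and so exceeds the number of types.

**The tree.** Let $H=\lfloor q/(2\kappa)\rfloor\ge1$. Build a rooted tree in which each node of depth less than $H$ has one child for each admissible record and one job of each type. We call these nodes *internal*. A node of depth $k$ owns a *slot* of length $\ell_k=(2B)^{-k}$ on every main machine. The root owns $[0,1)$.

**Main intervals.** A job of type $(S,x,\psi)$ has an edge to every machine of $S$. To define the intervals on machine $i$, cut the slot of an internal node into $2B$ equal cells. Give one cell to each child as its slot, and one cell to each job of the node that has an edge to $i$.

The interval of a job on $i$ is the union of its own cell and the slots of the children whose records name its type on $i$. A record names at most one type on $i$. We can therefore arrange the cells so that these unions are pairwise disjoint intervals.

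**Spare machines.** For each internal node and each pair $(S,x)$, create $|\Psi|/(2q)$ *spare machines*. Exactly the $|\Psi|$ jobs $(S,x,\cdot)$ of that node have edges to them. All spare edges of a node of depth $k$ have one common interval. Its length is $\ell_k$ divided by the total number of spare machines of the node.

**Size.** Since $\log N\le\mu$, we have $\log B=O((\mu+q\log q)\log q)$. Admissibility can be tested by enumerating at most $2^\kappa$ polynomials. As $H\le q/\log^2q$, the size of the instance and the time to construct it are
$$2^{O(q(\mu+q))}.\tag{3}$$

### 5.3 Completeness

**Lemma 5.2.** *If the formula is satisfiable, some assignment has peak load 1 and energy at most $3q$.*

*Proof* Let $g$ have degree at most $D$ and encode a satisfying assignment. We assign jobs from the root downward. Call a main machine *blocked* at a node if the node's slot there lies in the chosen interval of a job of a proper ancestor. We maintain that at most $k\kappa\le q/2$ machines are blocked at depth $k$.

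Send job $(S,x,\psi)$ to an unblocked member of $S(\psi,g(x))$, if there is one. For fixed $(S,x)$, the fraction of keys with no such member is at most $2^{-b}=1/(2q)$. Send those jobs to distinct spare machines.

At a child, a machine can become newly blocked only if it is some $i_j$ of the child's record and the named job was sent there. Then $i_j\in S_j(\psi_j,g(\Gamma_\omega(r_j)))$. Since $g\circ\Gamma_\omega$ is valid and the record is admissible, this happens for at most $\kappa$ indices.

Two main intervals can overlap only if one job belongs to a proper ancestor of the other's node, and its interval contains that node's slot. As we avoid blocked machines, no load exceeds 1. The main machines use energy at most $2q$. The spare machines use energy at most 1 for each of the $H\le q$ depths. □

### 5.4 Soundness

Suppose that the formula is $\gamma$-far, and fix any assignment.

At an internal node, call $(S,x)$ *spilled* if at least half of the jobs $(S,x,\cdot)$ are on spare machines. The spare machines of this pair then have average load at least $q$. Call the node *wasteful* if, for some $S$, the pair $(S,x)$ is spilled for at least half of all $x$. A record is *realized* at the node if each job that it names is assigned to the machine on which it is named.

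**Lemma 5.3.** *At an internal node that is not wasteful, at least $2q^{-3q}B$ records are both admissible and realized.*

*Proof* For every $S$, at least a quarter of the jobs $(S,\cdot,\cdot)$ are on main machines. So some machine $i(S)\in S$ receives at least a $1/(4q)$ fraction of the jobs $(S,\cdot,\cdot)$. Define $i_j=i(S_j)$ recursively for $j=1,\ldots,q$. This sequence does not depend on any view.

Let $Y_j(x)$ be the set of keys $\psi$ for which job $(S_j,x,\psi)$ is assigned to $i_j$, and let $w_j(x)$ be its density in $\Psi$. Then $\mathbb E_x[w_j(x)]\ge1/(4q)$.

**Short lists.** For $z\in\mathbb F$, let $Q_j(z)=\{\psi:i_j\in S_j(\psi,z)\}$. As $z$ varies, these are pairwise independent events with a common probability $p\le b/q$. Their centered indicator functions are orthogonal and have norm at most 1. Bessel's inequality gives
$$\sum_{z\in\mathbb F}\Big(\Pr[Y_j(x)\cap Q_j(z)]-p\,w_j(x)\Big)^2\le1 .$$
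Consequently the list
$$\Lambda_j(x)=\{z:\ \Pr[Y_j(x)\cap Q_j(z)]>p\,w_j(x)+q^{-2}\}$$
has at most $q^4$ members.

**Good views.** Put $\bar w_j(\omega)=\mathbb E_{r\in R}[w_j(\Gamma_\omega(r))]$. Call $\omega$ *good* if for every $j$:

1. every valid $P$ satisfies $\Pr_{r\in R}[P(r)\in\Lambda_j(\Gamma_\omega(r))]\le q^{-2}$; and
2. $\bar w_j(\omega)\ge1/(8q)$.

For each $j$, the lists $\Lambda_j(\cdot)$ are covered by $q^4$ functions $\mathbb F^\mu\to\mathbb F$. By Lemma 5.1 and Markov's inequality, condition 1 fails for some $j$ with probability at most $q\cdot q^4\cdot6\beta\cdot q^2=6/q\le1/4$.

For a random view, each $\Gamma_\omega(r)$ with $r\in R$ is uniform. Two such points are independent unless their ratios $r'''/r''$ coincide. Thus $\bar w_j$ has mean at least $1/(4q)$ and variance at most $1/|\mathbb F|$. By Chebyshev's inequality, condition 2 fails for some $j$ with probability at most $64q^3/|\mathbb F|\le1/4$. Hence at least half of the views are good.

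**Counting records.** Fix a good view $\omega$. Among the records with this view, the fraction that use our sequence $(i_j)$ and are realized is
$$q^{-q}\prod_j\bar w_j(\omega)\ge(8q^2)^{-q}.$$
Choose one of these records uniformly. The pairs $(r_j,\psi_j)$ are independent, and each is uniform subject to $\psi_j\in Y_j(\Gamma_\omega(r_j))$. For a fixed valid $P$, the definition of $\Lambda_j$ and conditions 1 and 2 give
$$\Pr[\psi_j\in Q_j(P(r_j))]\le\frac{p\,\bar w_j(\omega)+2q^{-2}}{\bar w_j(\omega)}\le\frac{b+16}{q}.$$
The probability that at least $\kappa$ of these $q$ events occur is at most $(b+16)^\kappa/\kappa!\le2^{-\kappa}$, since $K$ is large. A union bound over the valid polynomials shows that the record is admissible with probability at least $1/2$.

Altogether, at least a $\frac14(8q^2)^{-q}\ge2q^{-3q}$ fraction of all records are admissible and realized. □

**Lemma 5.4.** *If the formula is $\gamma$-far, every assignment has peak load at least $H/2$ and energy at least $2^{-q^2}(H/2)^\alpha$.*

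*Proof* Start at the root. From each internal node that is not wasteful, pass to all children whose records are realized. Stop at wasteful nodes and at depth $H$. By Lemma 5.3, each step retains at least a $q^{-3q}$ fraction of the slot length. So the slot lengths of the stopping nodes sum to at least $q^{-3qH}$. Consider a stopping node with slot length $\ell$.

*Case 1: the node has depth $H$.* Each of its $H$ proper ancestors has $q$ jobs whose chosen intervals contain one of its $2q$ slots. Some slot therefore has load at least $H/2$ throughout, and uses energy at least $\ell(H/2)^\alpha$.

*Case 2: the node is wasteful.* At least a $\frac12\binom{2q}{q}^{-1}\ge4^{-q}$ fraction of its spare machines belong to spilled pairs. These machines have average load at least $q\ge H/2$. By convexity they use energy at least $4^{-q}\ell q^\alpha$.

Either case gives the bound on peak load. Distinct stopping nodes have disjoint slots and distinct spare machines, so the total energy is at least $4^{-q}q^{-3qH}(H/2)^\alpha$. Finally, $2q+3qH\log q\le q^2$. □

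### 5.5 Proof of Theorem 4

By the assumption and Fact A, there is a $\delta>0$ such that satisfiable and $\gamma$-far formulas cannot be distinguished in randomized time $O(2^{N^\delta})$. Fix $D=\lceil3/\delta\rceil$. For large $q$, we then have $q\ge2\kappa$ and $H=\Omega(q/\log^2q)$.

For (a), let $q$ be the least power of two that is at least $\mu$. By (3), the reduction takes time $2^{O(N^{2/D})}$, and $\log n=O(q^2)$. Hence $H=\Omega(\sqrt{\log n}/(\log\log n)^2)$. On a satisfiable formula, an algorithm with ratio at most $H/8$ would return peak load below $H/2$ with probability at least $3/4$, by Lemma 5.2. On a $\gamma$-far formula this is impossible, by Lemma 5.4. This contradicts the choice of $\delta$.

For (b), we may assume that $\alpha$ is large, since decreasing $c$ makes the claimed ratio less than 1 on any bounded range of $\alpha$. Let $q$ be the largest power of two with $q^2\le\alpha$. For fixed $\alpha$, the reduction takes time $2^{O(N^{1/D})}$. The energy bounds of Lemmas 5.2 and 5.4 differ by a factor of at least
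$$\frac{2^{-\alpha}(H/2)^\alpha}{3q}\ge4(H/8)^\alpha .$$
The same argument therefore excludes the ratio $(H/8)^\alpha$, where $H=\Omega(\sqrt\alpha/\log^2\alpha)$. □

## 6 Conclusion

For groups that overlap in time, the best tail that dependent rounding can guarantee is $\exp(-\Theta(t^2\log t))$. Under the assumption of Theorem 4, the resulting algorithms for peak load and energy are optimal up to lower-order factors. We mention three questions. First, can the same tail be obtained with exact marginals, if Property 1.2 is kept for larger sets? Second, can the powers of $\log\log n$ and $\log\alpha$ in Theorem 4 be made to match Theorem 3? Third, what are the best ratios for the practically important exponents $2\le\alpha\le3$, where our constants do not improve on $A_\alpha$?
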